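# Sharp Limits on the Accuracy of Explicit Surrogates for Gaussian Flow Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rostami, Laleg-Kirati and Tembine transport Gaussian components with the affine field generated by $\frac12\dot\Sigma\Sigma^{-1}$. This field satisfies the continuity equation exactly and needs one matrix–vector product with $\dot\Sigma$. At condition number $\kappa$, however, its kinetic energy can be about $\kappa/4$ times the Wasserstein optimum. We determine how far this factor can be reduced by an affine field that depends linearly on $\dot\Sigma$, satisfies the continuity equation, and uses $r$ such products. The products may be adaptive, and computation on $\Sigma$ is unrestricted. The best factor $\Gamma_r(\kappa)$ is asymptotic to $\frac1{64}(16\kappa)^{1/r}$ whenever $\kappa^{1/r}\to\infty$. For all $r\ge1$ and $\kappa>1$, the gap $\Gamma_r(\kappa)-1$ equals $\kappa^{1/r}Z_{2r-1}(\kappa)$ up to absolute constants, where $Z_n$ is a Zolotarev number. Explicit fields built from $2r-1$ linear solves, with no square root, attain both bounds. The lower bounds persist under every choice or subdivision of the covariance path.

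## I. Introduction

Dynamic optimal transport and flow matching both move a distribution along a velocity field that solves the continuity equation [2], [3]. For Gaussian mixtures, such a field can be assembled from affine fields between pairs of components [1], [4]. The affine field of least energy solves a Lyapunov equation, and its energy is the Bures–Wasserstein metric [5], [6].

Our starting point is *An Explicit Surrogate for Gaussian Mixture Flow Matching with Wasserstein Gap Bounds* [1]. Its Method A avoids this equation by using the matrix $\frac12\dot\Sigma\Sigma^{-1}$. The authors prove second-order agreement with $W_2^2$ for commuting covariances, and they recommend exact transport when the covariances are ill-conditioned. The energy of Method A is the right logarithmic derivative metric of quantum information geometry [7], [8]. Its worst ratio to the Bures–Wasserstein metric is the classical Kantorovich constant $(\kappa+1)^2/(4\kappa)$. We ask how much of this loss is unavoidable for explicit formulas of a given size.

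The closest earlier work concerns approximate Lyapunov solvers. The alternating direction implicit (ADI) method with Zolotarev shifts [9], [10], exponential sums [11] and related preconditioners [12] approximate the solution by short sums of two-sided products. Oseledets [13] proved lower bounds for separable approximation of the underlying kernel $1/(\lambda+\nu)$.

These approximations leave a residual in the continuity equation, so their flows do not follow the prescribed Gaussian path. Repairing the Zolotarev–ADI residual with Method A restores the path, but then a bounded energy ratio takes of order $\log^2\kappa$ terms. We show that the correct order is $\log\kappa$. With fewer terms, the continuity equation forces a polynomial loss that has no counterpart in unconstrained approximation.

The contributions are the following.

1. We construct an $r$-term extension of Method A whose energy ratio is asymptotic to $\frac1{64}(16\kappa)^{1/r}$. We prove that both the exponent and the constant are optimal.
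2. We prove a lower bound in terms of the Zolotarev number $Z_{2r-1}$. Method A attains it at $r=1$.
3. We determine the best gap up to absolute constants for every $r$ and $\kappa$.
4. We transfer the bounds to transport between prescribed endpoints. In particular, no field with a bounded number of products agrees with $W_2^2$ to second order for all covariances.

*Organization of the paper.* Section II defines the model and reduces it to a matrix problem. Sections III and IV treat the large-gap and small-gap regimes. Section V considers arbitrary paths, Section VI gives a regime map, and Section VII concludes. The longer proofs are in the Appendix.

*Notation.* Covariances are real and positive definite. After rescaling, their spectra lie in $[1,\kappa]$ with $\kappa>1$. Logarithms are natural.

| Symbol | Meaning |
|---|---|
| $X$ | symmetric matrix standing for $\dot\Sigma$ |
| $g_\Sigma(X)$ | Bures–Wasserstein energy |
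| $\Gamma_r,\ \varepsilon_r$ | best energy ratio with $r$ products, and $\sqrt{\Gamma_r-1}$ |
| $K^*(\lambda,\nu)$ | $2\nu/(\lambda+\nu)$ |
| $H(\lambda,\nu)$ | $2\sqrt{\lambda\nu}/(\lambda+\nu)$ |
| $K^*_{ij},\ H_{ij}$ | values of these functions at $(\lambda_i,\lambda_j)$ |
| $\mathbf 1$ | vector of ones |

## II. Problem Formulation and Reduction to Kernels

### A. Rules and their energy ratio

Along a path $\mathcal N(\mu(t),\Sigma(t))$ with $\dot\Sigma=X$, the field $v(x)=\dot\mu+B(x-\mu)$ solves the continuity equation if and only if

$$B\Sigma+\Sigma B^\top=X. \tag{1}$$

Its kinetic energy is $\|\dot\mu\|^2+\operatorname{Tr}(B\Sigma B^\top)$. In an eigenbasis of $\Sigma$, the minimum of the second term subject to (1) is

$$g_\Sigma(X)=\frac12\sum_{i,j}\frac{X_{ij}^2}{\lambda_i+\lambda_j}.$$

This Riemannian metric induces $W_2$ on centered Gaussians [5], [6].

**Definition 1.** A *rule* assigns to every covariance $\Sigma$, in every dimension, a linear map $X\mapsto B_\Sigma(X)$ satisfying (1). It has *order $r$* if $B_\Sigma(X)x$ can always be computed by a deterministic algorithm that knows $\Sigma$ and $x$ and accesses $X$ through at most $r$ adaptively chosen matrix–vector products.

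Method A has order one. A rule of the form $\sum_{k=1}^rL_kXR_k$ has order $r$, however the matrices $L_k,R_k$ depend on $\Sigma$. Define

$$\Gamma(B,\kappa)=\sup\frac{\operatorname{Tr}\big(B_\Sigma(X)\,\Sigma\, B_\Sigma(X)^\top\big)}{g_\Sigma(X)},\qquad \varepsilon(B,\kappa)=\sqrt{\Gamma(B,\kappa)-1},$$

where the supremum is over all dimensions, all $I\preceq\Sigma\preceq\kappa I$ and all $X\neq0$. Let $\Gamma_r(\kappa)$ and $\varepsilon_r(\kappa)$ be the infima over rules of order $r$. The rule may depend on $\kappa$.

### B. Kernels

A *kernel of rank $r$* is a function $K(\lambda,\nu)=\sum_{k=1}^rf_k(\lambda)h_k(\nu)$ satisfying $K(\lambda,\nu)+K(\nu,\lambda)=2$. Completing the square shows that, whenever $a+b=2$,

$$\frac{\lambda+\nu}{4}\Big(\frac{a^2}{\nu}+\frac{b^2}{\lambda}\Big)=1+\Big(\frac{a-K^*(\lambda,\nu)}{H(\lambda,\nu)}\Big)^2. \tag{2}$$

**Lemma 1 (Kernels give rules).** *A kernel of rank $r$ defines a rule $B_\Sigma(X)=\frac12\sum_kf_k(\Sigma)Xh_k(\Sigma)\Sigma^{-1}$ of order $r$, and*

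$$\varepsilon(B,\kappa)=\sup_{[1,\kappa]^2}\frac{|K-K^*|}{H}.$$

*Proof.* In an eigenbasis, $(2B\Sigma)_{ij}=K_{ij}X_{ij}$ with $K_{ij}=K(\lambda_i,\lambda_j)$. This gives (1). The energy is $\frac18\sum_{i,j}X_{ij}^2(K_{ij}^2/\lambda_j+K_{ji}^2/\lambda_i)$. Compare it termwise with $g_\Sigma(X)$ using (2). Each termwise ratio is attained by an off-diagonal $X$ in dimension two. ∎

Method A is the kernel $K\equiv1$. Since $K(\lambda,\lambda)=1$, every kernel rule coincides with Method A when $\Sigma$ and $X$ commute. The next lemma shows that general rules obey the same constraints as kernel rules.

**Lemma 2 (Rules give kernel matrices).** *Let a rule of order $r$ have finite ratio $\Gamma=1+\varepsilon^2$ on $[1,\kappa]$. For any $\lambda_1,\dots,\lambda_n\in[1,\kappa]$ there is a real $n\times n$ matrix $K$ with*

$$\operatorname{rank}K\le r,\qquad K+K^\top=2\,\mathbf 1\mathbf 1^\top, \tag{3}$$

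$$|K_{ij}-K^*_{ij}|\le\varepsilon H_{ij},\qquad |K_{ij}|\le2\sqrt{\Gamma\lambda_j/\lambda_i}. \tag{4}$$

*Moreover, $\ker K\subset\mathbf 1^\perp$.*

*Proof.* See Appendix A. ∎

**Remark 1.** Linearity can be weakened to differentiability at $X=0$. A finite ratio forces $B_\Sigma(0)=0$. The derivative then satisfies (1), has no larger ratio, and inherits property (10) of Appendix A, which is our only use of the order. The lower bounds on the ratio therefore cover every expression built from sums, products, transposes and inverses in which $X$ occurs $r$ times. The inverses must exist at $X=0$, and the other operands may be arbitrary matrices depending on $\Sigma$.

## III. How Much Do $r$ Products Gain over Method A?

Put $q=\max\{4,(16\kappa)^{1/r}\}$ and $p_j=q^j/4$. Define

$$R_0=\Sigma^{-1},\qquad R_j=(\Sigma+p_jI)^{-1}\quad(0<j<r),\qquad R_r=0,$$

and $P_j=I-\Sigma R_j$. The rule $\mathsf A_r$ is

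$$B_\Sigma(X)=\frac12\sum_{j=1}^r(P_{j-1}+P_j)\,X\,(R_{j-1}-R_j). \tag{5}$$

Since $(R_{j-1}-R_j)\Sigma=P_j-P_{j-1}$, $P_0=0$ and $P_r=I$, the continuity equation follows by telescoping:

$$B\Sigma+\Sigma B^\top=\sum_{j=1}^r\big(P_jXP_j-P_{j-1}XP_{j-1}\big)=X.$$

The sum $B\Sigma$ is a trapezoidal version of the triangular truncation integral $\int PX\,dP$ of Gohberg and Krein [14], with resolvents in place of projections.

Applying (5) to a vector takes $r$ products with $X$ and $2r-1$ linear solves. The rule $\mathsf A_1$ is Method A, and $\mathsf A_2$ is

$$B_\Sigma(X)=\tfrac12X(\Sigma+pI)^{-1}+\tfrac p2(\Sigma+pI)^{-1}X\Sigma^{-1},\qquad p=\sqrt\kappa .$$

**Theorem 1 (Sharp leading constant).** *For all $r\ge1$ and $\kappa>1$,*

$$\sqrt{\Gamma_r(\kappa)}\ge\frac{(16\kappa)^{1/(2r)}}8-\frac14, \tag{6}$$

$$\varepsilon(\mathsf A_r,\kappa)\le\max\Big\{1,\ \frac{\sqrt q}8+\frac{\sqrt q}{2(\sqrt q-1)}\Big\}. \tag{7}$$

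*Consequently, both $\varepsilon_r(\kappa)$ and $\varepsilon(\mathsf A_r,\kappa)$ lie within $5/4$ of $\frac18(16\kappa)^{1/(2r)}$. In particular, uniformly in $r$,*

$$\Gamma_r(\kappa)\sim\frac{(16\kappa)^{1/r}}{64}\qquad\text{as }\kappa^{1/r}\to\infty .$$

*Proof.* Appendix B proves (6) and (7). The consequences follow from $\varepsilon\ge\sqrt\Gamma-1$ and from $\sqrt q/(2(\sqrt q-1))\le1$ for $q\ge4$. ∎

Thus a second product lowers the ratio from about $\kappa/4$ to about $\sqrt\kappa/16$, and no other use of two products does asymptotically better.

## IV. Matching Gap Bounds for Every $r$ and $\kappa$

Theorem 1 does not describe how the gap approaches zero. For this we use the Zolotarev numbers

$$Z_n=Z_n(\kappa)=\min_{s_1,\dots,s_n>0}\ \max_{1\le\lambda\le\kappa}\beta(\lambda)^2,\qquad \beta(\lambda)=\prod_{k=1}^n\frac{\lambda-s_k}{\lambda+s_k},$$

with $Z_0=1$. We need two classical facts [10], [15], [16].

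- **(Z1)** For $n\ge1$, the optimal $\beta$ takes the values $\pm\sqrt{Z_n}$ alternately at $n+1$ points of $[1,\kappa]$, including both endpoints.
- **(Z2)** One has $\varrho^n\le Z_n\le4\varrho^n$ with $\varrho=e^{-\pi^2/\omega}$. Here $\omega$ is the Grötzsch ring function evaluated at $1/\kappa$, and $\log\kappa\le\omega\le\log(4\kappa)$.

For $n=1$, $\sqrt{Z_1}=(\sqrt\kappa-1)/(\sqrt\kappa+1)$.

**Theorem 2 (Zolotarev lower bound).** *For all $r\ge1$ and $\kappa>1$,*

$$\Gamma_r(\kappa)\ge\Big(\frac{1+Z_{2r-1}}{1-Z_{2r-1}}\Big)^2 .$$

*For $r=1$, both sides equal $(\kappa+1)^2/(4\kappa)$, the ratio of Method A.*

*Proof.* See Appendix C. ∎

For the upper bound we combine (5) with the standard ADI step [9]. Write $b_s(\lambda)=(\lambda-s)/(\lambda+s)$, so that

$$\frac{1-b_s(\lambda)b_s(\nu)}{\lambda+\nu}=\frac{2s}{(\lambda+s)(\nu+s)}. \tag{8}$$

**Lemma 3 (Adding ADI steps).** *For $1\le k\le r$, there is a rule $B$ of order $r$, using $2r-1$ solves per evaluation, with $\varepsilon(B,\kappa)\le Z_{r-k}\,\varepsilon(\mathsf A_k,\kappa)$.*

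*Proof.* Given a kernel $K$ with rule $B$, set

$$K'=\big(1-b_s(\lambda)b_s(\nu)\big)K^*+b_s(\lambda)b_s(\nu)K .$$

By (8), this is a kernel with one more term, and $K'-K^*=b_s(\lambda)b_s(\nu)(K-K^*)$. With $R=(\Sigma+sI)^{-1}$, its rule is evaluated as

$$B'x=u+2sR(XRx-u),\qquad u=B(x-2sRx).$$

This adds one product and two solves. Start from $\mathsf A_k$, apply the $r-k$ optimal shifts, and use Lemma 1. ∎

For $k=1$, this is ADI repaired by Method A. By (Z1) its ratio is exactly $1+Z_{r-1}^2(\kappa-1)^2/(4\kappa)$, which gives the count $\log^2\kappa$ quoted in the Introduction. Taking $k$ of order $\log\kappa$ removes this loss.

**Theorem 3 (The gap up to absolute constants).** *There are absolute constants $c_1,c_2>0$ such that, for all $r\ge1$ and $\kappa>1$,*

$$c_1\,\kappa^{1/r}Z_{2r-1}(\kappa)\ \le\ \Gamma_r(\kappa)-1\ \le\ c_2\,\kappa^{1/r}Z_{2r-1}(\kappa).$$

*The rules of Lemma 3 achieve the upper bound.*

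*Proof.* If $(16\kappa)^{1/r}\ge400$, Theorem 1 gives $\varepsilon_r^2\ge\kappa^{1/r}/256$, and $Z_{2r-1}\le1$. Otherwise, Theorem 2 gives $\varepsilon_r^2\ge4Z_{2r-1}\ge\kappa^{1/r}Z_{2r-1}/100$. This proves the lower bound.

For the upper bound, take $k=\min\{r,\lceil\frac14\log\kappa\rceil\}$. Lemma 3 and (Z2) give

$$\varepsilon_r^2\le16\,\varrho^{1-2k}\,\varepsilon(\mathsf A_k,\kappa)^2\,Z_{2r-1}.$$

If $\log\kappa\le4$, then $k=1$ and $Z_1\le\tanh^21$. Hence $\varepsilon(\mathsf A_1,\kappa)^2=4Z_1/(1-Z_1)^2\le91\varrho$.

If $\log\kappa>4$, then $2k-1\le\frac34\omega$, so $\varrho^{1-2k}\le e^{3\pi^2/4}$. Also $\kappa^{1/(2k)}\le e^2\kappa^{1/(2r)}$, and Theorem 1 yields

$$\varepsilon(\mathsf A_k,\kappa)\le\tfrac12\kappa^{1/(2k)}+\tfrac54\le5\kappa^{1/(2r)}.$$

The upper bound follows in both cases. ∎

## V. Arbitrary Paths and Path Splitting

Fix Gaussian endpoints, and let the mean move at constant velocity. For a rule $B$ and a piecewise $C^1$ covariance path on $[0,1]$, let $C$ be the total kinetic energy. Put

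$$\Delta=\Sigma_1-\Sigma_0,\qquad\bar\Sigma=\tfrac12(\Sigma_0+\Sigma_1),\qquad\tau=\tfrac12\|\bar\Sigma^{-1/2}\Delta\bar\Sigma^{-1/2}\|<1 .$$

**Proposition 1 (Endpoint costs).** *Let $\Gamma=\Gamma(B,\kappa)$.*

1. *Suppose $B$ is continuous in $\Sigma$, and let $\Gamma'<\Gamma$. There are distinct, arbitrarily close centered endpoints with spectra in $[1,\kappa]$ such that every path between them has $C\ge\Gamma'W_2^2$.*
2. *For all endpoints with spectra in $[1,\kappa]$, the paths $\Sigma_0+t\Delta$ and $\Sigma_0+\sin^2(\pi t/2)\Delta$ satisfy, respectively,*

$$C\le\Gamma\,\frac{\operatorname{artanh}\tau}{\tau}\,W_2^2,\qquad C\le\frac{\pi^2}4\,\Gamma\,W_2^2 . \tag{9}$$

*The quotient is read as $1$ when $\tau=0$.*

*Proof.* See Appendix D. ∎

Part 1 includes every subdivided path. Since $\Gamma_r(\kappa)>1$, no continuous rule of finite order allows the commuting hypothesis to be dropped from the second-order agreement theorem of [1].

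Part 2 assumes neither commutation nor locality. For mixtures, multiply the pairwise bounds by the coupling weights $\pi_{ij}$ and sum. By Jensen's inequality, the responsibility-weighted field of [1] has energy at most $\sum\pi_{ij}C_{ij}$. The lower bounds already hold for mixtures with one component.

## VI. Practical Regime Map

Theorems 1–3 and (Z2) give the number of products needed for a prescribed worst-case ratio.

| Target ratio | Necessary | Sufficient |
|---|---|---|
| $\Gamma\ge4$ | $\dfrac{\log(16\kappa)}{2\log(8\sqrt\Gamma+2)}$ | $\left\lceil\dfrac{\log(16\kappa)}{2\log(8\sqrt{\Gamma-1}-10)}\right\rceil$ |
| $1+\delta$, with $0<\delta\le1$ | $\dfrac{\omega}{2\pi^2}\log\dfrac4\delta$ | $\dfrac{\omega}{2\pi^2}\log\dfrac1\delta+O(1+\log\kappa)$ |

For example, take $\kappa=10^6$, the condition number of the stress test in [1]. Method A has worst-case ratio about $250{,}000$. By (6) and (7), the best ratio lies between $58$ and $72$ with two products, and between $3$ and $7.4$ with three. The upper figures are guaranteed by $\mathsf A_2$ and $\mathsf A_3$. Ill-conditioning therefore calls for a few more shifted solves, and does not by itself require matrix square roots.

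The lower bounds concern affine fields and guarantees that are uniform in the dimension. For kernel rules, dimension $2r$ already suffices. They count products with $\dot\Sigma$, so they do not bound the running time of methods that read all its entries.

## VII. Conclusion

Method A is optimal among rules of order one. With $r$ products, the least relative energy gap is $\kappa^{1/r}Z_{2r-1}(\kappa)$ up to absolute constants, and explicit square-root-free rules attain this order. When the gap is large, they also attain the optimal leading constant. The leading constant in the small-gap regime remains open, as does the corresponding problem for non-affine fields.

## Appendix

### A. Proof of Lemma 2

We begin with the usual adversary that answers zero to every query [17]. Fix $\Sigma$ and $x$, run the algorithm on $X=0$, and let $Q(x)$ be the span of its queries. Then $\dim Q(x)\le r$. Every $X$ that annihilates $Q(x)$ produces the same run, so

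$$XQ(x)=\{0\}\quad\Longrightarrow\quad B_\Sigma(X)x=0. \tag{10}$$

Take $\Sigma=\operatorname{diag}(\lambda_1I_N,\dots,\lambda_nI_N)$ with $N$ large. The implied constants below do not depend on $N$. Put $\mathcal M(X)=2B_\Sigma(X)\Sigma$. Then

$$\mathcal M(X)+\mathcal M(X)^\top=2X,\qquad \tfrac14\operatorname{Tr}\big(\mathcal M(X)\Sigma^{-1}\mathcal M(X)^\top\big)\le\Gamma g_\Sigma(X). \tag{11}$$

In particular, $\|\mathcal M(X)\|_F\le\sqrt{\kappa\Gamma}\,\|X\|_F$.

Write $u\odot v=uv^\top+vu^\top$. In the $i$th coordinate block choose uniformly random unit vectors $u_i,v_i$, all independent. Define

$$T_{ijk}=u_i^\top\mathcal M(u_i\odot v_j)\,v_k,\qquad K^{(N)}_{ij}=\mathbb E\,T_{ijj}.$$

For $k\neq j$, the variable $T_{ijk}$ is odd in $v_k$ and has mean zero. Each $T_{ijk}$ is bounded by $O(1)$ and is $O(1)$-Lipschitz in the unit vectors. The Poincaré inequality on a product of spheres therefore gives

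$$\mathbb E\sum_{i,j,k}\big(T_{ijk}-\delta_{jk}K^{(N)}_{ij}\big)^2=O(1/N). \tag{12}$$

*Symmetric part and energy.* The pairs $(u_j,v_i)$ and $(v_j,u_i)$ have the same law. Hence $K^{(N)}_{ji}=\mathbb E\,v_j^\top\mathcal M(u_i\odot v_j)u_i$, and the identity in (11) gives

$$K^{(N)}_{ij}+K^{(N)}_{ji}=2+2\delta_{ij}/N .$$

For $i\ne j$, the vectors $u_i,v_j$ are orthonormal eigenvectors of $\Sigma$, and $g_\Sigma(u_i\odot v_j)=1/(\lambda_i+\lambda_j)$. Keep only the two corresponding off-diagonal entries in the trace in (11). Taking expectations and applying Jensen's inequality gives

$$\frac{\lambda_i+\lambda_j}4\Big(\frac{(K^{(N)}_{ij})^2}{\lambda_j}+\frac{(K^{(N)}_{ji})^2}{\lambda_i}\Big)\le\Gamma . \tag{13}$$

*Rank.* Fix $v_1,\dots,v_n$ so that (12) holds with the expectation taken over the $u_i$ only. Put $y=\sum_kv_k$ and $Q=Q(\Sigma y)$. Let $u_i'$ be the projection of $u_i$ onto $Q^\perp$. Since $Q$ is now fixed, $\mathbb E\|u_i-u_i'\|^2\le r/N$. We can therefore fix the $u_i$ so that, for all indices,

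$$T_{ijk}=\delta_{jk}K^{(N)}_{ij}+O(N^{-1/2}),\qquad\|u_i-u_i'\|=O(N^{-1/2}).$$

The vectors $c\in\mathbb R^n$ for which $z=\sum_jc_jv_j$ is orthogonal to $Q$ form a subspace of dimension at least $n-r$. For such $c$, the matrix $u_i'\odot z$ annihilates $Q$, so (10) gives $\mathcal M(u_i'\odot z)y=0$. If $\|c\|=1$, it follows that

$$(K^{(N)}c)_i=u_i^\top\mathcal M(u_i\odot z)\,y+O(N^{-1/2})=O(N^{-1/2}).$$

Thus all but at most $r$ singular values of $K^{(N)}$ tend to zero.

Any subsequential limit $K$ satisfies (3) and (13). Inequality (13) and identity (2) give (4) off the diagonal, and on the diagonal $K_{ii}=1$. Finally, $Kv=0$ implies $(\mathbf 1^\top v)^2=v^\top Kv=0$. ∎

### B. Proof of Theorem 1

**1) The lower bound (6).** We may assume $q=(16\kappa)^{1/r}>4$, since otherwise the right side is nonpositive. Take a rule of order $r$ with finite ratio $\Gamma$. Apply Lemma 2 to the $r+1$ points

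$$\lambda_0=1,\qquad\lambda_j=q^j/4\quad(0<j<r),\qquad\lambda_r=\kappa=q^r/16 .$$

Put $h=q^{-1/2}$, $\gamma_0=\gamma_r=2$, and $\gamma_j=1$ otherwise. For $i<j$ we have $\sqrt{\lambda_i/\lambda_j}=\gamma_i\gamma_jh^{j-i}$, so (4) gives

$$|K_{ji}|\le2\sqrt\Gamma\,\gamma_i\gamma_jh^{j-i}. \tag{14}$$

Since $\operatorname{rank}K\le r$, there is $v\ne0$ with $Kv=0$. Put $y_k=\sum_{j\ge k}v_j$. Then $y_0=y_{r+1}=0$, $v_j=y_j-y_{j+1}$, and $Y:=\sum_{k=1}^ry_k^2>0$. For each $k$, the identity in (3) gives

$$0=\sum_{j\ge k}v_j(Kv)_j=y_k^2+\sum_{i<k\le j}v_jK_{ji}v_i .$$

Sum over $k=1,\dots,r$. Each pair $i<j$ occurs $j-i$ times. With $\alpha_i=\gamma_i|v_i|$, inequality (14) yields

$$Y\le2\sqrt\Gamma\sum_{m=1}^rmh^m\sum_{i=0}^{r-m}\alpha_i\alpha_{i+m}.$$

For each $m\ge1$, the arithmetic–geometric mean inequality gives

$$\sum_i\alpha_i\alpha_{i+m}\le\frac{\alpha_0^2+\alpha_r^2}2+\sum_{0<i<r}\alpha_i^2\le2y_1^2+2y_r^2+2\sum_{0<i<r}(y_i^2+y_{i+1}^2)=4Y .$$

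Therefore $1\le8\sqrt\Gamma\,h/(1-h)^2$, and

$$\sqrt\Gamma\ge\frac{(1-h)^2}{8h}\ge\frac{\sqrt q}8-\frac14 .$$

**2) The upper bound (7).** Enlarging $\kappa$ if necessary, assume $\kappa=q^r/16$. Regard each $P_j$ as a scalar function, so that $P_0=0$, $P_r=1$, and $P_j(\lambda)=p_j/(\lambda+p_j)$ otherwise. Since $K-K^*$ is antisymmetric, it suffices to fix $\lambda\le\nu$ and consider the kernel value

$$b:=K(\nu,\lambda)=\sum_{j=1}^r(P_{j-1}+P_j)(\nu)\,(P_j-P_{j-1})(\lambda).$$

The functions $P_j$ are nondecreasing in $j$ and nonincreasing in their argument. Hence $0\le b\le K(\lambda,\lambda)=1$, and

$$\frac{b-K^*(\nu,\lambda)}{H(\nu,\lambda)}=\frac b2\sqrt{\frac\nu\lambda}-\Big(1-\frac b2\Big)\sqrt{\frac\lambda\nu}\ \in\ \Big[-1,\ \frac b2\sqrt{\frac\nu\lambda}\Big]. \tag{15}$$

Put $\bar P_j=1-P_j$. In the expansion of $b$, the terms $P_j(\nu)\bar P_j(\lambda)$ telescope to zero. This leaves

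$$b=\sum_{j=1}^r\big[P_j(\nu)\bar P_{j-1}(\lambda)-P_{j-1}(\nu)\bar P_j(\lambda)\big]\le\sum_{j=1}^rP_j(\nu)\bar P_{j-1}(\lambda).$$

Define

$$a_0(\lambda)=\lambda^{-1/2},\qquad a_j(\lambda)=H(\lambda,p_j)\quad(0<j<r),\qquad a_r(\lambda)=\sqrt{\lambda/\kappa}.$$

Using $p_0=1/4$ and $p_r=4\kappa$ at the two ends, we have

$$\sqrt\nu\,P_j(\nu)=\frac{\sqrt{p_j}}2\,a_j(\nu)\quad(j\ge1),\qquad\frac{\bar P_j(\lambda)}{\sqrt\lambda}=\frac{a_j(\lambda)}{2\sqrt{p_j}}\quad(j<r).$$

By the Cauchy–Schwarz inequality,

$$\frac b2\sqrt{\frac\nu\lambda}\le\frac{\sqrt q}8\sum_{j=1}^ra_j(\nu)a_{j-1}(\lambda)\le\frac{\sqrt q}8\max_{[1,\kappa]}\sum_{j=0}^ra_j^2 .$$

On $[1,\kappa]$, every $a_j$ satisfies $a_j(\lambda)^2\le\min\{1,4\lambda/p_j,4p_j/\lambda\}$. The $p_j$ nearest to $\lambda$ on a logarithmic scale contributes at most $1$. The others, in order of distance, differ from $\lambda$ by factors of at least $q^{1/2},q,q^{3/2},\dots$. Thus

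$$\sum_ja_j^2\le1+\frac4{\sqrt q-1}.$$

Together with (15) and Lemma 1, this proves (7). ∎

### C. Proof of Theorem 2

Write $Z=Z_{2r-1}$, and let $\lambda_1<\dots<\lambda_{2r}$ be the alternation points in (Z1). Take a rule of order $r$ with finite ratio $1+\varepsilon^2$, and let $K$ be given by Lemma 2. Then $D=K-K^*$ is antisymmetric and $|D_{ij}|\le\varepsilon H_{ij}$.

**1) An involution.** Define

$$w_i=\prod_{k\ne i}\frac{\lambda_i+\lambda_k}{\lambda_i-\lambda_k},\qquad W=\operatorname{diag}(w_i),\qquad J=\operatorname{diag}((-1)^i),$$

so that $W=J|W|$. Partial fractions give

$$F(z):=\prod_{k=1}^{2r}\frac{z+\lambda_k}{z-\lambda_k}=1+\sum_k\frac{2\lambda_kw_k}{z-\lambda_k}.$$

Evaluating $F(0)$, $F(-\lambda_i)$ and $F'(-\lambda_i)$ yields

$$\sum_kw_k=0,\qquad\sum_k\frac{2\lambda_kw_k}{\lambda_i+\lambda_k}=1,\qquad\sum_k\frac{2\lambda_kw_k}{(\lambda_i+\lambda_k)^2}=\frac1{2\lambda_iw_i}. \tag{16}$$

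Subtracting two instances of the second identity shows that $HWH$ is diagonal. The third identity gives its diagonal entries. Hence $HWH=W^{-1}$, which is the classical inversion formula for Cauchy matrices [18].

Since $K^*_{ij}=\lambda_i^{-1/2}H_{ij}\lambda_j^{1/2}$, the matrix $G=WK^*$ is similar to $WH$, and so $G^2=I$. The first two identities in (16) give

$$\operatorname{Tr}G=0,\qquad\mathbf 1^\top G=-\mathbf 1^\top .$$

The $+1$ eigenspace of $G$ therefore has dimension $r$ and lies in $\mathbf 1^\perp$. The null space of $K$ has dimension at least $r$ and also lies in $\mathbf 1^\perp$. Because $\dim\mathbf 1^\perp=2r-1$, the two spaces share a vector $v\ne0$. It satisfies

$$W^{-1}v=K^*v=-Dv. \tag{17}$$

**2) Using antisymmetry.** Multiply (17) on the left by $v^\top J$. The terms with $i-j$ even cancel because $D$ is antisymmetric. Writing $|v|$ for the vector of absolute values, we get

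$$\sum_i\frac{v_i^2}{|w_i|}\le\varepsilon\sum_{i-j\text{ odd}}H_{ij}|v_i||v_j|=\frac\varepsilon2\,|v|^\top(H-JHJ)\,|v| .$$

Put $S=|W|^{1/2}H|W|^{1/2}$ and $u=|W|^{-1/2}|v|$. The matrix $H$ is positive definite, being the Gram matrix of the functions $\sqrt{2\lambda_i}\,e^{-\lambda_it}$ in $L^2(0,\infty)$. Thus $S\succ0$. The identity $HWH=W^{-1}$ gives $JSJ=S^{-1}$. Hence

$$\|u\|^2\le\frac\varepsilon2\,u^\top(S-S^{-1})u. \tag{18}$$

**3) The spectrum of $S$.** Telescoping (8) over the factors of $\beta$ expresses $(1-\beta(\lambda)\beta(\nu))/(\lambda+\nu)$ as a sum of terms $\psi_k(\lambda)\psi_k(\nu)$ with real $\psi_k$. It is therefore a positive semidefinite kernel.

At the alternation points, $\beta(\lambda_i)\beta(\lambda_j)=(-1)^{i+j}Z$. It follows that $H-Z\,JHJ\succeq0$, that is, $S\succeq ZS^{-1}$. Conjugating by $J$ gives $S^{-1}\succeq ZS$, so every eigenvalue of $S$ is at most $Z^{-1/2}$.

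Now (18) implies $1\le\frac\varepsilon2(Z^{-1/2}-Z^{1/2})$. Hence

$$1+\varepsilon^2\ge1+\frac{4Z}{(1-Z)^2}=\Big(\frac{1+Z}{1-Z}\Big)^2 .$$

For $r=1$, Lemma 1 with $K\equiv1$ gives $\varepsilon=(\kappa-1)/(2\sqrt\kappa)=2\sqrt{Z_1}/(1-Z_1)$, so equality holds. ∎

### D. Proof of Proposition 1

**1) Lower bound.** The energy $\hat g_\Sigma(X)=\operatorname{Tr}(B_\Sigma(X)\Sigma B_\Sigma(X)^\top)$ is a continuous Riemannian metric, since it is quadratic in $X$ and dominates $g$. By continuity, there are $\Sigma$ with spectrum in $(1,\kappa)$ and $X$ such that $\hat g_\Sigma(X)>\Gamma'g_\Sigma(X)$.

Consider the endpoints $\Sigma$ and $\Sigma+sX$. Given $\eta>0$, choose a neighborhood of $\Sigma$ on which $\hat g\ge(1-\eta)\hat g_\Sigma$. A path that stays in this neighborhood has energy at least $(1-\eta)s^2\hat g_\Sigma(X)$, by Jensen's inequality. A path that leaves it has energy bounded below by a positive constant independent of $s$. Since $W_2^2=s^2g_\Sigma(X)+o(s^2)$, the claim follows by taking first $\eta$ and then $s$ small.

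**2) Upper bounds.** The mean contributes equally to $C$ and $W_2^2$, so assume the endpoints are centered. Let $(Y_0,Y_1)$ be an optimal coupling. For every symmetric $S$,

$$\operatorname{Tr}(S\Delta)=\mathbb E\langle S(Y_0+Y_1),Y_1-Y_0\rangle\le\tfrac14\mathbb E\|S(Y_0+Y_1)\|^2+W_2^2\le\operatorname{Tr}(S\bar\Sigma S)+W_2^2 .$$

Choosing $S$ with $S\bar\Sigma+\bar\Sigma S=\Delta$ gives $g_{\bar\Sigma}(\Delta)\le W_2^2$.

Write $\mathcal L_\Sigma(S)=\Sigma S+S\Sigma$, so that $g_\Sigma(X)=\frac12\langle X,\mathcal L_\Sigma^{-1}X\rangle$. The map $\Sigma\mapsto\mathcal L_\Sigma$ is linear and order preserving. Hence, for $\Sigma_s=\Sigma_0+s\Delta$,

$$\mathcal L_{\Sigma_s}=\mathcal L_{\bar\Sigma}^{1/2}\big(I+(2s-1)\mathcal T\big)\mathcal L_{\bar\Sigma}^{1/2},$$

where $\mathcal T$ is self-adjoint and $\|\mathcal T\|\le\tau$.

The spectrum of $\Sigma_s$ stays in $[1,\kappa]$. Thus, for an increasing clock $s(t)$, we have $C\le\Gamma\int_0^1\dot s\,g_{\Sigma_s}(\Delta)\,ds$. The spectral theorem gives

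$$C\le\Gamma\,W_2^2\,\max_{|\theta|\le\tau}\int_0^1\frac{\dot s\,ds}{1+(2s-1)\theta}.$$

For $\dot s=1$, the integral is $\operatorname{artanh}\theta/\theta$. For $s=\sin^2(\pi t/2)$, we have $\dot s=\pi\sqrt{s(1-s)}$. The integral is then even and convex in $\theta$, and it equals $\pi^2/4$ at $\theta=1$. This proves (9). ∎

## References

[1] E. Rostami, T.-M. Laleg-Kirati, and H. Tembine, "An explicit surrogate for Gaussian mixture flow matching with Wasserstein gap bounds," arXiv:2603.28992, 2026.

[2] J.-D. Benamou and Y. Brenier, "A computational fluid mechanics solution to the Monge–Kantorovich mass transfer problem," *Numer. Math.*, vol. 84, 2000.

[3] Y. Lipman, R. T. Q. Chen, H. Ben-Hamu, M. Nickel, and M. Le, "Flow matching for generative modeling," *ICLR*, 2023.

[4] G. Rapakoulias et al., "Go with the flow: Fast diffusion for Gaussian mixture models," arXiv:2412.09059.

[5] A. Takatsu, "Wasserstein geometry of Gaussian measures," *Osaka J. Math.*, vol. 48, 2011.

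[6] R. Bhatia, T. Jain, and Y. Lim, "On the Bures–Wasserstein distance between positive definite matrices," *Expo. Math.*, vol. 37, 2019.

[7] D. Petz, "Monotone metrics on matrix spaces," *Linear Algebra Appl.*, vol. 244, 1996.

[8] A. Jenčová, "Geodesic distances on density matrices," arXiv:math-ph/0312044.

[9] E. L. Wachspress, "Iterative solution of the Lyapunov matrix equation," *Appl. Math. Lett.*, vol. 1, 1988.

[10] B. Beckermann and A. Townsend, "On the singular values of matrices with displacement structure," *SIAM J. Matrix Anal. Appl.*, vol. 38, 2017.

[11] D. Braess and W. Hackbusch, "Approximation of $1/x$ by exponential sums in $[1,\infty)$," *IMA J. Numer. Anal.*, vol. 25, 2005.

[12] Y. Voet, "Preconditioning techniques for generalized Sylvester matrix equations," arXiv:2307.07884.

[13] I. V. Oseledets, "Lower bounds for separable approximations of the Hilbert kernel," *Sb. Math.*, vol. 198, 2007.

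[14] I. C. Gohberg and M. G. Krein, *Theory and Applications of Volterra Operators in Hilbert Space*. AMS, 1970.

[15] N. I. Akhiezer, *Elements of the Theory of Elliptic Functions*. AMS, 1990.

[16] A. A. Gonchar, "Zolotarev problems connected with rational functions," *Math. USSR-Sb.*, vol. 7, 1969.

[17] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[18] S. Schechter, "On the inversion of certain matrices," *Math. Tables Aids Comput.*, vol. 13, 1959.
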